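# An entire Bayesian lasso path in nearly least-squares time

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Bayesian lasso; computational complexity; cross-validation; Hamiltonian Monte Carlo; prior sensitivity; regularization path plot; sequential Monte Carlo.

*MSC 2020:* Primary 62F15; secondary 65C05, 68Q25.

*Abstract:* A regularization path plot for the Bayesian lasso requires the posterior at every value of the penalty. We consider the Gaussian linear model with the Park–Casella prior, an arbitrary $n\times p$ design with $n\ge4$, and an arbitrary nonzero response. With high probability, a sequential algorithm estimates all posterior means to within $\varepsilon$ posterior standard deviations, and all marginal distribution functions to within $\varepsilon$, simultaneously over an interval of penalties. It takes $\varepsilon^{-2}np\min(n,p)$ operations up to logarithmic factors, which for fixed $\varepsilon$ is the classical cost of one least-squares fit. The logarithms involve the range of the penalty and the largest column norm, but no condition number or signal-to-noise ratio. Operations are counted in exact real arithmetic, with scalar root-finding at unit cost and without fast matrix multiplication. The whole $V$-fold cross-validation curve costs $V$ times as much.

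## 1. INTRODUCTION AND MOTIVATION

To learn how a conclusion depends on the prior, one must compute many posterior distributions. The standard example in regression is the regularization path plot, which follows each coefficient as the penalty $\lambda$ varies. For point estimates, least angle regression produces a whole path for the price of one least-squares fit (Efron et al., 2004), although the exact lasso path can have exponentially many pieces (Mairal & Yu, 2012).

Bornn, Doucet & Gottardo (2010) start from the lack of such a tool for the Bayesian lasso of Park & Casella (2008). They carry particles along the path, reweighting them at most values of $\lambda$ and moving them only occasionally, and they report large savings over repeated Markov chain Monte Carlo. Their work leaves open how many moves are needed and what each must cost. Behind both questions lies a third: can the Bayesian path be as cheap as the classical one?

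We show that it can, up to logarithmic factors and a fixed Monte Carlo error. For every design with $n\ge4$ and every nonzero response, the path takes nearly $np\min(n,p)$ operations of exact real arithmetic.

The guarantees previously available for this model are much larger, even for one value of $\lambda$. With a proper prior on the variance, Lee & Zhang (2024) bound the mixing time of the usual Gibbs sampler by order $p^2(p\log p+n\log n)^2$ iterations from a warm start. Cui & Qin (2025) give polynomial bounds for other likelihoods. When $n$ and $p$ are comparable, the first bound amounts to about $p^4$ matrix factorizations for one posterior, whereas ours amounts to polylogarithmically many for the whole path. Buta & Doss (2011) study reweighting over a family of priors as the number of draws grows. Liu et al. (2026) and Gu et al. (2026) make recent progress on the related problems of rounding convex bodies and sampling polytopes. We know of no earlier bound of least-squares order for the Bayesian path.

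Section 2 develops the algorithm. Section 3 states the main theorem, and Section 4 applies it to cross-validation. Section 5 discusses extensions and limitations. The proof of the main theorem is in the Appendix.

## 2. SEQUENTIAL MONTE CARLO ALGORITHMS

The model is
$$\mathbf y\mid\boldsymbol\beta,\sigma\sim N_n(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I),\qquad \pi(\boldsymbol\beta\mid\sigma)=\prod_{j=1}^p\frac{\lambda}{2\sigma}e^{-\lambda|\beta_j|/\sigma},\qquad\pi(\sigma^2)\propto\sigma^{-2}.\tag{1}$$
Write $k=\min(n,p)$, $N=n+p$ and $d=p+1$. Let $|\cdot|$ be the Euclidean norm and $\xi$ the largest column norm of $\mathbf X$. We wish to follow $M$ posterior expectations over $[\lambda_{\min},\lambda_{\max}]$, with accuracy $\varepsilon$ and failure probability $\delta$. Put
$$\Lambda=\log\left\{\frac{MN}{\varepsilon\delta}\cdot\frac{\lambda_{\max}+\xi}{\lambda_{\min}}\right\}.$$
The notation $\tilde O$ hides a fixed power of $\Lambda$.

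The algorithm uses a tolerance $\eta$, the largest power of two below $e^{-C_1\Lambda}$, and the smallest odd integer $r\ge C_2\log(1/\eta)$. Here $C_1$ and $C_2$ are large absolute constants. Set $D=r^3\sqrt n$.

### 2.1. The Sequence of Distributions

Rescaling a transformation of Park & Casella (2008), let $\tau=\lambda/\sigma$, $b=\tau\boldsymbol\beta$ and $\theta=(b,\tau)$. The posterior becomes the log-concave density
$$\pi_\lambda(\theta)\propto\tau^{n-1}\exp\left\{-\|b\|_1-\frac{|R\theta|^2}{2\lambda^2}\right\},\qquad\tau>0,\tag{2}$$
where $|R\theta|=|\tau\mathbf y-\mathbf Xb|$. We take $R=(-\mathbf X,\mathbf y)$ if $n\le d$, and the triangular factor of that matrix otherwise. Zero rows are discarded.

Thus $\pi_\lambda\propto\exp\{-\sum_{i=1}^mf_i(\ell_i)\}$ for $m\le2d$ linear forms $\ell_i=a_i^{\mathrm T}\theta$. There are $p$ Laplace factors $f_i(t)=|t|$, at most $n$ Gaussian factors $t^2/(2\lambda^2)$, and one logarithmic factor $-(n-1)\log t$. Let $A$ be the matrix with rows $a_i^{\mathrm T}$.

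The schedule is
$$\lambda_0=\max(\lambda_{\max},\xi/\eta),\qquad\lambda_t^{-2}=(1+1/D)^t\lambda_0^{-2}.$$
It ends at the first $T$ with $\lambda_T<\lambda_{\min}$, so $T=\tilde O(\sqrt n)$. We abbreviate $\pi_{\lambda_t}$ to $\pi_t$. The first target is close to the product law $\nu_0$ under which the $b_j$ are standard Laplace and $\tau|\mathbf y|/\lambda_0$ has the $\chi_n$ distribution.

### 2.2. Calibration

Let $\omega_i$ be the standard deviation of $\ell_i$ under $\pi_\lambda$. A *calibration* consists of centres $c_i$ and scales $s_i$. It is *valid* if, for all $i$,
$$1/4\le\pi_\lambda(\ell_i\le c_i)\le3/4,\qquad\omega_i/4\le s_i\le6\omega_i.$$
Define $w_i=1/s_i$ for Laplace factors and $w_i=1/s_i^2$ for the others. Put $W=\mathrm{diag}(w_i)$ and $H=A^{\mathrm T}WA$. With $\alpha=10^{-4}$, an invertible matrix $S$ is an *admissible* preconditioner if
$$|S^{\mathrm T}a_i|\le20s_i\ \text{ for all }i,\qquad S^{\mathrm T}HS\succeq(\alpha/4)\mathbf I.\tag{3}$$
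The first condition makes the dynamics below cheap to simulate, and the second makes them mix. Factorizing $H$ at every time would be too expensive, so we repair the previous $S$ by rank-one updates.

### 2.3. Moving a Particle

Let $h_i(t)=f_i(t)-f_i(c_i)-f_i'(c_i)(t-c_i)\ge0$, using right derivatives. Write $\theta=Sq$ and add variables $u\in\mathbb R^m$. Let $\Pi$ be the law of $x=(q,u)$ with density proportional to $e^{-U}$ on the convex set $\Omega$, where
$$U=\sum_i\{f_i'(c_i)\ell_i+u_i\},\qquad\Omega=\{u_i>h_i(\ell_i)\text{ for all }i\}.$$
Under $\Pi$ we have $\theta\sim\pi_\lambda$. The slacks $u_i-h_i(\ell_i)$ are standard exponential, independent of each other and of $\theta$.

A *flight* draws a standard normal velocity and an independent exponential duration of mean $D$. The point then travels with constant acceleration $-\nabla U$ and reflects elastically at the walls of $\Omega$. This is a form of exact Hamiltonian Monte Carlo (Pakman & Paninski, 2014).

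A *move* adds $N(0,\eta^2\mathbf I)$ noise to $q$, draws fresh slacks, performs $r^3$ flights and returns $\theta$. To find collisions, we inspect each wall at a frequency inversely proportional to its distance, an idea used for the ball walk by Mangoubi & Vishnoi (2019). Lemma 5 gives the details.

### 2.4. An Efficient Algorithm

Let $B=r\lceil r/\varepsilon^2\rceil$.

> **for** $t=0$: Draw $B+1$ independent particles from $\nu_0$. Store $B$ and keep one spare. Set $S=\mathrm{diag}(\sqrt2,\ldots,\sqrt2,\lambda_0/|\mathbf y|)$.
>
> **for** $t=1,\ldots,T-1$:
>
> 1. *Calibrate.* Let $c_i$ and $s_i$ be the median and interquartile range of $\ell_i$ over the particles stored at time $t-1$.
> 2. *Repair.* Repeat the following until neither step applies.
>    - If $|S^{\mathrm T}a_i|>20s_i$ for some $i$, put $e=S^{\mathrm T}a_i/|S^{\mathrm T}a_i|$ and replace $S$ by $S(\mathbf I-ee^{\mathrm T}/2)$.
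>    - Otherwise, if the search in Lemma 4 finds a unit vector $e$ with $e^{\mathrm T}S^{\mathrm T}HSe\le\alpha$, replace $S$ by $S(\mathbf I+ee^{\mathrm T})$.
> 3. *Move.* From the spare particle, make $B+1$ successive moves for $\pi_t$. Store the first $B$ outputs and keep the last as the new spare.

For $\lambda\in(\lambda_{t+1},\lambda_t]$, give the particles stored at time $t$ the weights $\exp\{-(\lambda^{-2}-\lambda_t^{-2})|R\theta|^2/2\}$. Split them into $r$ equal blocks. The estimate $\hat E_\lambda(g)$ is the median of the $r$ self-normalized weighted averages of $g(\boldsymbol\beta)$.

As in Bornn et al. (2010), reweighting covers the intervals between moves. There is no resampling: the earlier particles supply the calibration and a warm start.

## 3. PRIOR SENSITIVITY

We count the following as one operation each: exact real arithmetic or comparison, evaluating a square root, exponential or logarithm, drawing a uniform or normal variate, and finding the time at which a parabolic arc meets one wall. The last is a scalar equation. It is polynomial of degree at most four, except that for the logarithmic factor it equates one quadratic to the logarithm of another.

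### 3.1. Regularization Path Plots

**Theorem 1.** *Consider model (1) with $n\ge4$, any $\mathbf X\in\mathbb R^{n\times p}$ and any $\mathbf y\ne0$. Fix $0<\lambda_{\min}\le\lambda_{\max}$ and $\varepsilon,\delta\in(0,1/2)$. Let $g_1,\ldots,g_M$ be functions of $\boldsymbol\beta$ with finite posterior variances on this range. The algorithm of Section 2, restarted when it exceeds a preset budget, uses*
$$\tilde O\big(\varepsilon^{-2}\,np\min(n,p)\big)$$
*operations, without fast matrix multiplication. With probability at least $1-\delta$, simultaneously for all $\lambda\in[\lambda_{\min},\lambda_{\max}]$,*
$$|\hat E_\lambda(g_l)-E_\lambda(g_l)|\le\varepsilon\,\mathrm{sd}_\lambda(g_l),\qquad l=1,\ldots,M,\tag{4}$$
$$\sup_z\big|\hat E_\lambda(\mathbf 1\{\beta_j\le z\})-\pi_\lambda(\beta_j\le z)\big|\le\varepsilon,\qquad j=1,\ldots,p.\tag{5}$$
*Reading off one estimate takes $\tilde O(\varepsilon^{-2})$ operations and evaluations of the function.*

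Taking $g_j=\beta_j$, which has finite variance, gives the path of posterior means. Inequality (5) gives the paths of the medians and credible limits. The design may be collinear, and $p$ may greatly exceed $n$.

Up to logarithms, the bound is a product of four terms. There are $\sqrt n$ distributions, and a move lasts $\sqrt n$ units of time. Each unit of time brings $p$ collisions and inspections, and each of these costs $k$ operations.

The main difficulty is keeping the preconditioner admissible. A polylogarithmic number of particles cannot estimate a covariance matrix. However, they do estimate $H$, which dominates the posterior precision up to a constant. Each repair therefore brings $SS^{\mathrm T}$ closer to the unknown covariance. That covariance drifts slowly, so $\tilde O(\sqrt{nk})$ repairs suffice for the whole path.

## 4. CROSS-VALIDATION

Partition the observations into $V$ folds. Let $\mu_i(\lambda)$ and $v_i(\lambda)$ be the posterior mean and variance of $\mathbf x_i^{\mathrm T}\boldsymbol\beta$ when the fold containing case $i$ is omitted. The root mean squared cross-validation error is
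$$\mathrm{CV}(\lambda)=\Big[n^{-1}\sum_i\{y_i-\mu_i(\lambda)\}^2\Big]^{1/2}.$$

**Corollary 1.** *Suppose each training set has at least four observations and a nonzero response. In $\tilde O(V\varepsilon^{-2}np\min(n,p))$ operations one obtains a curve $\widehat{\mathrm{CV}}$ such that, with probability at least $1-\delta$,*
$$|\widehat{\mathrm{CV}}(\lambda)-\mathrm{CV}(\lambda)|\le\varepsilon\Big\{n^{-1}\sum_iv_i(\lambda)\Big\}^{1/2}\quad\text{for all }\lambda\in[\lambda_{\min},\lambda_{\max}].$$
*Each evaluation of the curve takes $\tilde O(np+Vp\varepsilon^{-2})$ operations.*

*Proof.* Apply Theorem 1 to each training set, with failure probability $\delta/V$ and with the held-out linear predictors as the functions $g_l$. The triangle inequality gives the bound. To evaluate the curve, form the block averages of $\boldsymbol\beta$ first and then multiply by the held-out rows. ■

## 5. EXTENSIONS AND CONCLUSIONS

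Two common variants reduce to (1). An intercept with a flat prior is removed by projecting onto the $n-1$ dimensions orthogonal to the constant vector. An inverse gamma prior on $\sigma^2$ with shape $a$, where $2a$ is an integer, amounts to $2a$ extra observations with zero covariates. Theorem 1 applies whenever the resulting data meet its conditions.

The result concerns orders of growth. The constants and logarithmic powers are large, we have not analysed rounding error, and we make no claim about speed on particular data sets. Leave-one-out cross-validation by Corollary 1 still costs $n$ paths. Log-concavity is used throughout, so variable selection with $g$-priors is not covered.

Within these limits, examining every penalty in the Bayesian lasso costs little more than fitting the regression once.

## APPENDIX

### Conventions and Quoted Results

The letters $C$ and $c$ denote positive absolute constants not depending on $C_1$ or $C_2$, and $\lesssim$ hides such a constant. We choose $C_2$ so that every term $e^{-cr}$ below is at most $\eta^2$. A quantity is *negligible* if it is at most $C(MNr/\varepsilon)^C\eta^c$. Taking $C_1$ large makes negligible quantities smaller than $\varepsilon\delta/100$, and makes $r$ as large a multiple of $\Lambda$ as needed. Put $K=nr$. We write TV, KL and $\mathcal W$ for total variation distance, relative entropy and quadratic Wasserstein distance.

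**(F1)** A real log-concave variable $\ell$ with standard deviation $\omega$ has density at most $1/\omega$, and $P(|\ell-E\ell|>t\omega)\le e^{1-t}$ (Lovász & Vempala, 2007). In particular, $\omega\le8E|\ell|$.

**(F2)** Marginals of log-concave functions are log-concave. If a density is $e^{-f}$ times a log-concave function, with $\nabla^2f\succ0$, then $\mathrm{Var}(g)\le E\{\nabla g^{\mathrm T}(\nabla^2f)^{-1}\nabla g\}$ (Brascamp & Lieb, 1976).

**(F3)** A log-concave law on $\mathbb R^d$, $d\ge2$, with identity covariance satisfies $\mathrm{Var}(g)\lesssim(\log d)E|\nabla g|^2$ (Klartag, 2023).

**(F4)** Between compactly supported densities $\mu$ and $\nu$ there is an optimal map $\mathcal T$. It is the gradient of a convex function, and $\mu=\nu(\mathcal T)\det\nabla\mathcal T$ holds $\mu$-almost everywhere. If $\nu$ is a product of log-concave laws, each with support of diameter at most $L$, then $\mathcal W^2(\mu,\nu)\lesssim L^2\,\mathrm{KL}(\mu\|\nu)$. This follows from the Bakry–Émery, Holley–Stroock and Otto–Villani theorems and tensorization. See Villani (2003, Chapters 2, 4 and 9).

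**(F5)** Let $Y\succeq\alpha\mathbf I$ be $m\times m$. In solving $Yz=z_0$, randomized coordinate descent reduces the expected squared $Y$-norm error by a factor $e^{-L}$, $L\ge1$, in $O(L\,\mathrm{tr}Y/\alpha)$ steps. Each step reads one entry of $Yz$ and changes one entry of $z$ (Leventhal & Lewis, 2010). The accelerated method needs $O(L\sqrt{m\,\mathrm{tr}Y/\alpha})$ steps of cost $O(m)$ (Lee & Sidford, 2013; Allen-Zhu et al., 2016).

**(F6)** We use the classical flux description of billiards (Cornfeld, Fomin & Sinai, 1982, Chapter 6). Motion between collisions preserves phase volume and energy, and reflection preserves energy and flux. Suppose the position has density proportional to $e^{-U}$, the velocity is independent standard normal, and the total flux through the piecewise smooth boundary is finite. Then the flow is defined almost surely and preserves this law. The intensity of collision states is the phase density times the normal speed times surface measure.

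### The Posterior Family

Write $Q=|R\theta|^2/\lambda^2$. Call a Laplace factor *wide* if $E_\lambda|b_j|>4$.

**Lemma 1.** *For $\lambda\ge\lambda_{\min}/2$:*

*(a) the posterior density of $b$ relative to its prior is at most $e^K(1+\|b\|_1)^n$;*

*(b) $E\|b\|_1\le N$ and $\mathrm{Var}(Q)\lesssim K$;*

*(c) the sum of $E|b_j|$ over wide factors is $O(K)$.*

*Proof.* Let $z=\mathbf Xb/\lambda$, so $|z|\le\xi\|b\|_1/\lambda$. The likelihood of $b$ is proportional to
$$\mathcal L(b)=\int_0^\infty\rho^{n-1}\exp\big\{-\tfrac12\big|\rho\,\mathbf y/|\mathbf y|-z\big|^2\big\}\,d\rho\le\{C(\sqrt n+|z|)\}^n\le e^{K/2}(1+\|b\|_1)^n.$$
Also $\mathcal L\ge e^{-9/2}$ when $|z|\le1$. Under the prior, the ball $|z|\le2p\xi/\lambda$ has probability at least $1/2$, and it is covered by $(1+4p\xi/\lambda)^n$ unit balls. The prior law of $z$ is symmetric and log-concave, so the centred unit ball has the largest probability. The prior mean $\bar{\mathcal L}$ of $\mathcal L$ is therefore at least $e^{-K/2}$, which proves (a).

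Integration by parts against the vector field $\theta$ in (2) gives $E\|b\|_1+EQ=N$. The prior $n$th moment of $\|b\|_1$ is at most $N^n$, so $\bar{\mathcal L}\le e^K$. The normalizing constant of (2) is $Z(\lambda)=2^p(\lambda/|\mathbf y|)^n\bar{\mathcal L}$. Hence
$$e^{EQ/4}\le Ee^{Q/4}=Z(\sqrt2\lambda)/Z(\lambda)\le e^{2K}.$$
Applying (F2) to the law of $R\theta/\lambda$ gives $\mathrm{Var}(Q)\le4EQ$, which proves (b).

By (a), (b) and Jensen's inequality, the posterior of $b$ has relative entropy at most $2K$ from the prior. For the set $J$ of wide factors, the variational inequality for entropy gives $\frac12\sum_JE|b_j|\le2K+|J|\log2$. Since $|J|\le\frac14\sum_JE|b_j|$, (c) follows. ■

The next lemma is the usual argument for a square-root annealing schedule (Lovász & Vempala, 2006).

**Lemma 2.** *(a) Let $\mathcal E_t=\{|Q-EQ|\le r\sqrt K\}$, with $Q$ and $EQ$ taken at $\lambda_t$. For $\lambda\in[\lambda_{t+1},\lambda_t]$, we have $0.99\le\pi_\lambda/\pi_t\le1.01$ on $\mathcal E_t$, and $\pi_\lambda(\mathcal E_t^c)$ is negligible.*

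*(b) $\mathrm{TV}(\nu_0,\pi_0)$ is negligible. The variances of any linear form under these two laws have negligible relative difference.*

*(c) A calibration from $B$ independent draws of $\pi_{t-1}$ is valid for $\pi_t$, except with negligible probability.*

*Proof.* Tilting $\pi_t$ by $e^{sQ}$ gives another member of the family. By Lemma 1(b), $\log Ee^{s(Q-EQ)}\lesssim Ks^2$ for $|s|\le1/4$. Thus $\pi_t(\mathcal E_t^c)\lesssim e^{-r}$. The laws in (a) have $|s|\le1/(2D)$, so their density ratios are $e^{O(1/r)}$ on $\mathcal E_t$ and have bounded second moments. The Cauchy–Schwarz inequality completes (a).

For (b), $\pi_0/\nu_0$ is proportional to $\exp(\tau\mathbf y^{\mathrm T}z/\lambda_0-|z|^2/2)$ with $z=\mathbf Xb/\lambda_0$. Since $Ee^{s\chi_n}\le e^{s\sqrt n+s^2/2}$ for $s\ge0$,
$$\mathrm{KL}(\nu_0\|\pi_0)\le\tfrac12E_{\nu_0}|z|^2+\log E_{\nu_0}e^{\sqrt n|z|}\le p\eta^2-p\log(1-\sqrt n\,\eta),$$
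which is negligible. Standardize a linear form under $\nu_0$. By closeness in total variation and (F1), it has bounded fourth moments under both laws. By Cauchy–Schwarz, its first two moments then differ negligibly.

For (c), use (a) and the Dvoretzky–Kiefer–Wolfowitz inequality. Except with negligible probability, all empirical quartiles and medians have $\pi_t$-levels within $0.1$ of their nominal levels. The density bound in (F1) gives $s_i\ge0.3\omega_i$, and Chebyshev's inequality gives $s_i\le6\omega_i$. ■

**Lemma 3.** *Let $\Sigma$ be the covariance of $\pi_\lambda$, and let $\mathcal F=E(\nabla\log\pi_\lambda\,\nabla\log\pi_\lambda^{\mathrm T})$. For a valid calibration,*
$$\Sigma^{-1}\preceq\mathcal F\preceq324H,\qquad\sum_iw_is_i^2\lesssim N.$$

*Proof.* The first inequality is the Cramér–Rao bound. Integration by parts gives $\mathcal F=\sum_iE(f_i'')a_ia_i^{\mathrm T}$, with no boundary term at $\tau=0$ because $n\ge4$.

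For a Laplace factor, $Ef_i''$ is twice the marginal density at zero, so it is at most $2/\omega_i\le12w_i$. For a Gaussian factor, (F2) gives $\omega_i\le\lambda$, so $f_i''\le36w_i$.

For the logarithmic factor, (F2) gives $\mathrm{Var}(\tau^{\pm1})\le E(\tau^{\pm2})/(n-1)$, and hence $\mathrm{Var}(\tau^{\pm1})\le(E\tau^{\pm1})^2/(n-2)$. Therefore $P=E\tau\,E\tau^{-1}$ satisfies $P\le1+P/(n-2)$, so $P\le2$. It follows that
$$(n-1)E(\tau^{-2})\,\mathrm{Var}(\tau)\le\Big(\frac{n-1}{n-2}\Big)^2P^2\le9,$$
and $Ef_i''\le324w_i$.

Finally, $\sum_iw_is_i^2\le n+1+48E\|b\|_1\lesssim N$. ■

### The Preconditioner

Let $\Gamma=ASS^{\mathrm T}A^{\mathrm T}$.

**Lemma 4.** *Suppose the calibrations are valid. Then there are $\tilde O(\sqrt{nk})$ updates of $S$, and all repairs together cost $\tilde O(npk)$. Except with negligible probability, every repair ends with an admissible $S$. Multiplication by $S$, $A$ or their transposes costs $\tilde O(pk)$. For a stored vector $z$, changing one entry of $z$ or reading one entry of $\Gamma z$ costs $\tilde O(k)$.*

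*Proof. Number of updates.* Let $e^{\gamma_1},\ldots,e^{\gamma_d}$ be the eigenvalues of $\Sigma'=S^{-1}\Sigma S^{-\mathrm T}$. As a potential we use the divergence studied by Sra (2016),
$$\Psi=\log\det\frac{SS^{\mathrm T}+\Sigma}2-\frac12\log\det(SS^{\mathrm T})-\frac12\log\det\Sigma=\sum_j\log\cosh(\gamma_j/2)\ge0.$$
Initially $\Psi=O(1)$, by Lemma 2(b) and $0.4\le\mathrm{Var}(\chi_n)\le0.5$.

An expanding update changes $\Psi$ by $\log\{1+3e^{\mathrm T}(\mathbf I+\Sigma')^{-1}e\}-\log2$. By Lemma 3,
$$e^{\mathrm T}(\mathbf I+\Sigma')^{-1}e\le e^{\mathrm T}\Sigma'^{-1}e\le324\alpha<1/25.$$
The potential is unchanged when both matrices are inverted. A shrinking update therefore changes it by the same expression with $\Sigma'^{-1}$ in place of $\Sigma'$. In that case $e^{\mathrm T}\Sigma'e=\omega_i^2/|S^{\mathrm T}a_i|^2\le1/25$. So every update lowers $\Psi$ by more than $1/2$.

Now hold $S$ fixed and vary $\lambda$. The score with respect to $\log\lambda$ is $Q-EQ$. With $\zeta=\Sigma^{-1/2}(\theta-E\theta)$,
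$$\frac{d\Psi}{d\log\lambda}=\mathrm{Cov}(\zeta^{\mathrm T}\Xi\zeta,Q),\qquad\Xi=\Sigma^{1/2}(SS^{\mathrm T}+\Sigma)^{-1}\Sigma^{1/2}-\mathbf I/2.$$
The eigenvalues of $\Xi$ are $\frac12\tanh(\gamma_j/2)$. Since $\tanh^2\le\min(1,2\log\cosh)$, we have $\mathrm{tr}\,\Xi^2\le\min(d,\Psi)$. By (F3) and Lemma 1(b),
$$\left|\frac{d\Psi}{d\log\lambda}\right|\lesssim\{K\log d\cdot\min(d,\Psi)\}^{1/2}.\tag{6}$$
The range of $\log\lambda$ has length $O(r)$, and updates only lower $\Psi$. Thus (6) gives $\sqrt\Psi=\tilde O(\sqrt n)$ throughout. Substituting this into (6), the total increase of $\Psi$ is $\tilde O(\sqrt{nk})$, which bounds the number of updates.

*Storage.* Each update changes $S$ and $\Gamma$ by rank one. If $p\le n$, store both in full. If $p>n$, the initial $S$ is diagonal, and the initial $\Gamma$ is diagonal plus a matrix of rank at most $2n$, computable in $O(n^2p)$ operations. Append the $\tilde O(n)$ updates as outer products.

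In both cases $\Gamma$ is a diagonal matrix plus $F_1F_2^{\mathrm T}$, where the factors have $\tilde O(k)$ columns. Keeping $F_2^{\mathrm T}z$ along with $z$ gives the stated access costs. We also maintain the entries $\Gamma_{ii}=|S^{\mathrm T}a_i|^2$. An update costs $\tilde O(pk)$.

*Search.* Put $G=S^{\mathrm T}HS$. When no shrinking update applies, $\mathrm{tr}\,G\lesssim N$ by Lemma 3. Apply $(\mathbf I+G/\alpha)^{-1}$ to a standard normal vector $r$ times, normalize the result to $e$, and test whether $e^{\mathrm T}Ge\le\alpha$.

Suppose $G$ has an eigenvalue below $\alpha/4$. Except with negligible probability, the initial vector has a component at least $\eta$ in that direction and norm at most $1/\eta$. That component is multiplied by at least $(4/5)^r$. Components with eigenvalues above $\alpha/2$ are multiplied by at most $(2/3)^r$. Since $\|G\|\lesssim N$, the test succeeds, and it still succeeds if each solve has relative error $e^{-Cr}$.

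By the Woodbury identity, each solve reduces to one with $Y=\alpha\mathbf I+W^{1/2}\Gamma W^{1/2}$, whose trace is $O(N)$. By (F5) and Markov's inequality, the required accuracy is reached with negligible failure probability. For $p>n$ the plain method costs $\tilde O(pn)$. For $p\le n$ the accelerated method costs $\tilde O(p\sqrt{np})$. Both costs equal $\tilde O(p\sqrt{nk})$. There are $T+\tilde O(\sqrt{nk})$ searches, so the total is $\tilde O(npk)$. ■

### The Moves

In Lemmas 5–7, fix $\lambda$, a valid calibration and an admissible $S$. For the analysis only, define the bounded convex set
$$\Omega^\circ=\Omega\cap\{|\ell_i-c_i|<rs_i,\ u_i<r\text{ for all }i\},\qquad\Pi^\circ=\Pi(\cdot\mid\Omega^\circ).$$

**Lemma 5.** *Start $r^3$ flights from $\Pi$. Outside an event of negligible probability, they stay in $\Omega^\circ$ and can be computed exactly. The expected cost incurred outside that event is $\tilde O(\sqrt n\,pk)$.*

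*Proof. One factor.* By (F2), the density of $\ell_i$ is $\phi=e^{-\Phi}$ with $\Phi-f_i$ convex. If $\Phi'(c_i)>0$, then $1/4\le P(\ell_i>c_i)\le\phi(c_i)/\Phi'(c_i)$. The other sign is symmetric, so $|\Phi'(c_i)|\le4/\omega_i$. Convexity of $f_i$ and of $\Phi-f_i$ now gives
$$E|h_i'(\ell_i)|\le E|\Phi'(\ell_i)-\Phi'(c_i)|\le2\max\phi+4/\omega_i\le6/\omega_i,\tag{7}$$
$$h_i(t)\le\Phi(t)-\Phi(c_i)-\Phi'(c_i)(t-c_i)\le-\log\{\omega_i\phi(t)\}+4|t-c_i|/\omega_i.$$
The event $\{|\ell_i-c_i|\le z\omega_i,\ \omega_i\phi(\ell_i)\le e^{-z}\}$ has probability at most $2ze^{-z}$. Together with (F1), this gives
$$\Pi(|\ell_i-c_i|>rs_i/2\ \text{ or }\ u_i>r/2)\lesssim e^{-cr}.\tag{8}$$

Call wall $i$ *$\Delta$-close* if $u_i-\Delta\le\max_\pm h_i(\ell_i\pm\Delta s_i)$. The density of $(\ell_i,u_i)$ is $\phi(t)e^{h_i(t)-u}\mathbf 1\{u>h_i(t)\}$. By (7), its distributional derivatives in $t$ and $u$ have total variation at most $14/\omega_i$ and $2$. A shift by $(\pm\Delta s_i,-\Delta)$ therefore changes its law by $O(\Delta)$, and
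$$\Pi(\text{wall }i\text{ is }\Delta\text{-close})\lesssim\Delta.\tag{9}$$

Given $\theta$, the slacks are independent. For a Laplace or Gaussian factor with $|\ell_i-c_i|<rs_i$ and $\Delta\le1$, the conditional probability of being $\Delta$-close is $O(Nr\Delta)$. This uses $s_i\lesssim N$ in the first case and $s_i\le6\lambda$ in the second. Every pair of factors includes one of these types, so
$$\Pi(\Omega^\circ\cap\{\text{two walls are }\Delta\text{-close}\})\lesssim m^2Nr\Delta^2.\tag{10}$$

*Collisions and speeds.* The $i$th slack has density one at zero. By (F6), (3) and (7), wall $i$ is hit at rate at most $1+|S^{\mathrm T}a_i|\,E|h_i'|=O(1)$.

Each $\dot\ell_j/s_j$ and $\dot u_j$ is centred normal with standard deviation at most $20$. The probability that one exceeds $r$ in absolute value is $O(me^{-cr^2})$. By (F6) and Cauchy–Schwarz in the velocity, collisions with such an incoming or outgoing speed occur at rate $O(m^{3/2}e^{-cr^2})$. Velocities are affine between collisions, so their extremes occur at collisions or at the ends of flights. Hence, except with negligible probability, all these speeds are at most $r$ throughout.

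Apply (8), and (10) with $\Delta=3\eta$, on a time grid of spacing $\eta/r$. The expected number of grid points is $O(r^4D/\eta)$. Given the speed bound, it follows that, except with negligible probability, the trajectory stays in $\Omega^\circ$ and two walls are never $2\eta$-close together.

*Inspections.* Inspect every wall at the start of a flight. At an inspection, find the largest $\Delta\in\{1,1/2,\ldots,\eta\}$ for which the wall is not $\Delta$-close, and inspect it again after time $\Delta/(2r)$. It cannot be hit in the meantime.

If the wall is $\eta$-close, flag it until its next inspection, at time $\eta/(2r)$ later, and compute its collisions exactly. On the good event at most one wall is flagged at a time, so no collision is missed. If two are flagged, abandon the run.

During a waiting period of length $\Delta/(2r)$ with $\Delta<1$, the wall remains $3\Delta$-close. By (9), its expected number of inspections per unit time is at most $2r+\sum_\Delta(2r/\Delta)\,O(\Delta)=O(r^2)$, apart from one per flight.

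*Cost.* Reflection at wall $i$ changes $\dot u_i$ and adds a multiple of the $i$th column of $\Gamma$ to $\dot\ell$. Both changes are determined by $h_i'$, $\dot\ell_i$, $\dot u_i$ and $\Gamma_{ii}$. Within a flight, therefore, $\ell(t)$ is a fixed quadratic in $t$ plus $\Gamma(tz-z')$, and a collision changes one entry of each of $z$ and $z'$.

By Lemma 4, a collision or inspection costs $\tilde O(k)$, and starting or ending a flight costs $\tilde O(pk)$. The expected total duration is $r^3D$, which gives the bound. ■

The next proof uses the optimal transport corrector of Lu (2026). Mitra et al. (2026) prove a corresponding entropy bound for randomized Hamiltonian Monte Carlo with smooth potentials. Here we need reflecting walls and a time scale governed by $n$ alone.

**Lemma 6.** *Let flights reflect at all walls of $\Omega^\circ$. From any initial law whose density relative to $\Pi^\circ$ is at most $e^{Cdr}$, the law after $r^3$ flights is within $\eta$ of $\Pi^\circ$ in total variation.*

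*Proof. A transport inequality.* Consider two points of $\Omega^\circ$, and write $\Delta$ for differences between them. By (3), their squared distance is at most
$$(4/\alpha)\sum_iw_i(\Delta\ell_i)^2+\sum_i(\Delta u_i)^2.$$
The non-Laplace factors contribute $O(r^2n)$. By Lemma 1(c), the terms $w_j(\Delta b_j)^2$ of the wide factors contribute $O(r^2K)$. The remaining Laplace factors have $s_j\lesssim1$, so $w_j\lesssim s_j^{-2}$. With $P_j=(b_j/s_j,u_j)$, the squared distance is thus $O(r^2K+\sum_{j\le p}|\Delta P_j|^2)$.

Let $\nu$ be the law of $(P_1,\ldots,P_p)$ when $b$ has its prior law and the slacks are independent exponentials, conditioned on $|b_j-c_j|<rs_j$ and $u_j<r$ for all $j\le p$. It is a product of log-concave laws with supports of diameter at most $3r$.

On $\Omega^\circ$ we have $\|b\|_1\lesssim rN$, and $\Pi^\circ\le2\Pi$ by (8). By Lemma 1(a), the law of $(P_j)$ under $\Pi^\circ$ has density at most $e^{CK}$ relative to $\nu$. For any $\mu$ on $\Omega^\circ$, its $(P_j)$-marginal therefore has relative entropy at most $\mathrm{KL}(\mu\|\Pi^\circ)+CK$ from $\nu$. Apply (F4) to the marginals of $\mu$ and of $\Pi^\circ$, and extend the resulting coupling to the other coordinates. This gives
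$$\mathcal W^2(\mu,\Pi^\circ)\lesssim r^2\{\mathrm{KL}(\mu\|\Pi^\circ)+K\}.\tag{11}$$

*One flight.* Start from a law with bounded density and relative entropy $I_0$. Let $(x,v)$ be the final position and velocity, and $\mu$ the law of $x$. Put $I_x=\mathrm{KL}(\mu\|\Pi^\circ)$. Let $I_v$ be the expected relative entropy of $v$ given $x$ from the standard normal law. Invariance and the chain rule give $I_x+I_v\le I_0$.

Let $\mathcal T$ be the optimal map from $\mu$ to $\Pi^\circ$. Extend its potential to the whole space with subgradients in the closure of $\Omega^\circ$. Since $U$ is linear, (F4) gives
$$I_x=E[\nabla U\cdot\{x-\mathcal T(x)\}]+E\log\det\nabla\mathcal T(x).\tag{12}$$

Let $\mathcal T_\rho$ be a mollification of $\mathcal T$. By convexity, it also takes values in the closure of $\Omega^\circ$. Between collisions, $F=v\cdot\{x-\mathcal T_\rho(x)\}$ has time derivative
$$F'=|v|^2-v^{\mathrm T}\nabla\mathcal T_\rho\,v-\nabla U\cdot(x-\mathcal T_\rho).$$
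At a collision the velocity jumps along the inward normal, while $x-\mathcal T_\rho(x)$ has a nonnegative outward component. So $F$ can only jump down.

Initially $EF=0$. The duration is exponential with mean $D$, so at the final time $EF\le D\,EF'$. As $\rho\to0$, $\mathcal T_\rho$ converges boundedly and $\nabla\mathcal T_\rho\succeq0$ converges, both almost everywhere. Fatou's lemma and (12) yield
$$I_x\le E\big(|v|^2-v^{\mathrm T}\nabla\mathcal T\,v+\log\det\nabla\mathcal T\big)-D^{-1}E\{v\cdot(x-\mathcal T)\}.$$

Put $\Theta=E(vv^{\mathrm T}\mid x)$. We have $\log\det(\Theta\nabla\mathcal T)\le\mathrm{tr}(\Theta\nabla\mathcal T-\mathbf I)$. The first expectation is therefore at most $E\{\mathrm{tr}(\Theta-\mathbf I)-\log\det\Theta\}$, which is at most $2I_v$ by the Gaussian maximum entropy bound. Also $E|E(v\mid x)|^2\le2I_v$. Using (11) and $D^2=r^5K$,
$$I_x\le2I_v+D^{-1}\mathcal W(\mu,\Pi^\circ)\sqrt{2I_v}\le3I_v+Cr^{-3}(1+I_x).$$
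Since $I_v\le I_0-I_x$, we conclude that $I_x\le0.8I_0+10^{-4}$.

*Iteration.* By Pinsker's inequality, $r$ flights bring any law with density at most $e^{Cdr}/\eta$ within $1/4$ of $\Pi^\circ$. Suppose the current law is at distance $z\ge\eta$ from $\Pi^\circ$. Write the difference as $z(\mu_+-\mu_-)$ with mutually singular probability laws $\mu_\pm$. Both have density at most $e^{Cdr}/\eta$, so $r$ flights halve the distance. Flights preserve the bound $e^{Cdr}$, so we may repeat this until the distance is below $\eta$. ■

**Lemma 7.** *Apply a move for $\pi_t$ to an input $\theta$ with law $\pi_t$ or $\pi_{t-1}$. The expected total variation distance between $\pi_t$ and the conditional law of the output given $\theta$ is negligible. Outside an event of negligible probability, the expected cost is $\tilde O(\sqrt n\,pk)$.*

*Proof.* By Lemma 2(a), $\pi_{t-1}\le2\pi_t$ outside a set of negligible probability. It therefore suffices to take $\theta\sim\pi_t$.

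A translation by $z$ changes $\pi_t$ by at most $\frac12(z^{\mathrm T}\mathcal Fz)^{1/2}$ in total variation. Lemma 3 and (3) give $\mathrm{tr}(S^{\mathrm T}\mathcal FS)\lesssim N$. After the noise and slacks are drawn, the law of $x$ is thus within $O(\eta\sqrt N)$ of $\Pi$. Lemma 5 gives the cost. It also shows that the flights agree with those of Lemma 6, except with negligible probability.

By (3) and Lemma 3, the projection of $\Omega^\circ$ onto $q$ has diameter $O(r\sqrt N)$, and hence volume at most $e^{dr}$. Let $\mathcal G$ be the part of $\Omega^\circ$ where the $\Pi$-density of $q$ is at least $\eta e^{-dr}$. Then $P(x\notin\mathcal G)$ is negligible.

Given $\theta$, the perturbed $q$ has density at most $\eta^{-d}$, and the slacks have the same law as under $\Pi$. The conditional law of $x$, restricted to $\mathcal G$, therefore has density at most $e^{Cdr}$ relative to $\Pi^\circ$. When its mass is at least $1/2$, normalize it and apply Lemma 6. In all cases, the conditional law after the flights in $\Omega^\circ$ is within $\eta+2P(x\notin\mathcal G\mid\theta)$ of $\Pi^\circ$. Averaging over $\theta$ and using (8) completes the proof. ■

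### Proof of Theorem 1

*Coupling.* Consider an ideal run in which the initial particles come from $\pi_0$, and each move at time $t$ is replaced by a fresh independent draw from $\pi_t$. By Lemmas 2 and 4, its calibrations are valid and its preconditioners admissible, except with negligible probability.

In the ideal run the input to each move is independent of the current calibration and preconditioner, because the spare particle is never used to calibrate. Lemma 7 thus applies to every move. Coupling the actual and ideal outputs successively, the two runs agree except with negligible probability.

*Accuracy.* Fix $t$ and a function $g$. Except with negligible probability, the stored particles are independent draws from $\nu=\pi_t(\cdot\mid\mathcal E_t)$. On $\mathcal E_t$, the variable $\psi=(Q-EQ)/(2D)$ lies in $[-1,1]$. For $\lambda\in[\lambda_{t+1},\lambda_t]$, the law $\pi_\lambda(\cdot\mid\mathcal E_t)$ is $\nu_z\propto e^{-z\psi}\nu$ for some $z\in[0,1]$.

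Centre $g$ under $\nu$, and let $s$ be its standard deviation under $\nu$. Then $|\nu_z(g)|\le e^2s$. If $\hat\nu$ is the empirical law of a block, the weighted average differs from $\nu_z(g)$ by
$$\frac{(\hat\nu-\nu)[e^{-z\psi}\{g-\nu_z(g)\}]}{\hat\nu(e^{-z\psi})}.$$
Expanding the exponential, its absolute value is bounded, uniformly in $z$, by
$$e\sum_{j\ge0}\frac1{j!}\Big\{|(\hat\nu-\nu)(\psi^jg)|+e^2s\,|(\hat\nu-\nu)(\psi^j)|\Big\}.$$
This has expectation $O(s\varepsilon/\sqrt r)$.

By Lemma 2(a), $s\lesssim\mathrm{sd}_\lambda(g)$. By Cauchy–Schwarz,
$$|\nu_z(g)-E_\lambda(g)|\le2\,\mathrm{sd}_\lambda(g)\,\pi_\lambda(\mathcal E_t^c)^{1/2}.$$
With probability at least $3/4$, a block therefore has error at most $\varepsilon\,\mathrm{sd}_\lambda(g)/2$ on the whole interval. The median of the $r$ blocks fails with probability at most $e^{-cr}$. A union bound over $t$ and $l$ proves (4).

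For (5), apply the same argument to $\mathbf 1\{\beta_j\le z\}$, with $z$ ranging over the $\nu$-quantiles of $\beta_j$ at multiples of $\varepsilon/10$. By Lemma 2(a), consecutive thresholds enclose $\pi_\lambda$-probability at most $\varepsilon/2$. The true and estimated distribution functions are both monotone, so (5) follows by a further union bound.

*Cost.* Forming $R$ costs $O(npk)$, and the repairs cost $\tilde O(npk)$. There are $\tilde O(\sqrt n\,\varepsilon^{-2})$ moves. Outside the failure events, each has expected cost $\tilde O(\sqrt n\,pk)$, including the computation of $\boldsymbol\beta$ and $|R\theta|^2$ for its output.

By Markov's inequality, a run finishes within a budget $\tilde O(\varepsilon^{-2}npk)$ with probability at least $1/2$. Make up to $r$ independent runs, stop each at this budget, and return the first that finishes. The probability that none finishes is at most $2^{-r}$. The probability that some run finishes but violates (4) or (5) is negligible. Their sum is below $\delta$. ■

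## BIBLIOGRAPHY

Z. Allen-Zhu, Z. Qu, P. Richtárik & Y. Yuan (2016). Even faster accelerated coordinate descent using non-uniform sampling. *International Conference on Machine Learning*.

L. Bornn, A. Doucet & R. Gottardo (2010). An efficient computational approach for prior sensitivity analysis and cross-validation. *Canadian Journal of Statistics*, 38, 47–64.

H. J. Brascamp & E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 366–389.

E. Buta & H. Doss (2011). Computational approaches for empirical Bayes methods and Bayesian sensitivity analysis. *Annals of Statistics*, 39, 2658–2685.

I. P. Cornfeld, S. V. Fomin & Ya. G. Sinai (1982). "Ergodic Theory," Springer, New York.

J. Cui & Q. Qin (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. *arXiv:2512.20041*.

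B. Efron, T. Hastie, I. Johnstone & R. Tibshirani (2004). Least angle regression. *Annals of Statistics*, 32, 407–499.

A. Gu, B. Shi, K. Tian & H. Yang (2026). Polytope sampling at the speed of isoperimetry. *arXiv:2610.23775*.

B. Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper 4.

H. Lee & K. Zhang (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. *arXiv:2412.07999*.

Y. T. Lee & A. Sidford (2013). Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *IEEE Symposium on Foundations of Computer Science*.

D. Leventhal & A. S. Lewis (2010). Randomized methods for linear constraints: Convergence rates and conditioning. *Mathematics of Operations Research*, 35, 641–654.

Y. P. Liu, R. Peng, A. Stepin & C. Tang (2026). Near-optimal oracle bounds for isotropic rounding. *arXiv:2610.06706*.

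L. Lovász & S. Vempala (2006). Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. *Journal of Computer and System Sciences*, 72, 392–417.

L. Lovász & S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30, 307–358.

J. Lu (2026). A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. *arXiv:2605.01933*.

J. Mairal & B. Yu (2012). Complexity analysis of the lasso regularization path. *International Conference on Machine Learning*.

O. Mangoubi & N. K. Vishnoi (2019). Faster polytope rounding, sampling, and volume computation via a sub-linear ball walk. *IEEE Symposium on Foundations of Computer Science*.

S. Mitra, V. Srinivasan, X. Wang & A. Wibisono (2026). Accelerated mixing time of randomized Hamiltonian Monte Carlo. *arXiv:2607.12902*.

A. Pakman & L. Paninski (2014). Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. *Journal of Computational and Graphical Statistics*, 23, 518–542.

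T. Park & G. Casella (2008). The Bayesian Lasso. *Journal of the American Statistical Association*, 103, 681–686.

S. Sra (2016). Positive definite matrices and the S-divergence. *Proceedings of the American Mathematical Society*, 144, 2787–2797.

C. Villani (2003). "Topics in Optimal Transportation," American Mathematical Society, Providence.
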